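# Counting Tangles: Sharp Thresholds for the Agreement Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with tangles, one orients $m$ given cuts of $n$ objects so that any three chosen sides share at least $\alpha n$ objects. The classical bounds on the number of tangles need submodularity, which the cuts used in practice lack. We ask how many tangles the agreement condition alone permits. The maximum is $2^m$ for $\alpha\le 1/8$, it is $m+O_\alpha(1)$ for $1/8<\alpha\le 4/27$, and it is bounded independently of $m$ for $\alpha>4/27$. More generally, if any $k$ sides have to agree, we determine the order of growth for every $k\ge3$ and every $\alpha$. The exponent of $m$ is an integer that jumps at the values $(d/k)^d(1-d/k)^{k-d}$, until the growth becomes exponential at $2^{-k}$. The same thresholds govern the number of leaves of the tangle search tree. Finally, deciding whether a tangle exists takes polynomial time for $\alpha>2^{-k}$ and is NP-complete for every smaller or equal positive rational $\alpha$.

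## 1 Introduction

In this paper, we determine how many clusters the tangle algorithm of Klepper et al. (2023) can report.

Suppose that $n$ persons answer $m$ yes/no questions. A tangle is a way of answering the questions in which any three answers are shared by at least $a$ persons. It is read as a mindset that is present in the population. The algorithm finds these mindsets by adding one question at a time, and records them in the *tangle search tree*. The user does not specify the number of clusters, only the agreement parameter $a$, which plays the role of a minimal cluster size.

One may therefore hope for about $n/a$ tangles at most. A bound of this kind is known when the algorithm is given all cuts, sorted by a submodular cost. Klepper et al. (2023, Appendix I.2) quote such a bound for the set of all cuts, and their Section 3.3 bounds the number of leaves of the search tree by $n$. For arbitrary cuts, however, these bounds do not hold. Different triples of answers may be shared by different persons, so a tangle need not have any persons of its own. We will see 15 persons and 8 questions with 37 tangles for $a=2$.

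**How large must the agreement be to control the number of tangles by itself?** Write $\alpha=a/n$. The worst case changes abruptly at two values of $\alpha$.

| Agreement | Tangles of $m$ cuts | Leaves of the search tree | Existence of a tangle |
|---|---|---|---|
| $0<\alpha\le 1/8$ | $2^m$ | $2^m$ | NP-hard |
| $1/8<\alpha\le 4/27$ | $m+O_\alpha(1)$ | $m+O_\alpha(1)$ | polynomial time |
| $\alpha=4/27+\varepsilon$ | $\frac{2}{9\varepsilon}+O(1)$ | $\Theta(\varepsilon^{-3/2})$ | polynomial time |

In the last row, the number of cuts is unrestricted and $\varepsilon\downarrow0$.

We contribute the following.

- **All thresholds.** If any $k$ sides have to agree, we determine the order of growth of both counts for every $k\ge3$ and every $\alpha$, including the thresholds themselves (Section 3).
- **Precise bounds for triples.** We prove the counts in the table. For every $s\ge 1000$, we also find the exact largest agreement at which $s+1$ tangles can coexist (Section 4).
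- **Computational complexity.** We show that, unless P = NP, no algorithm finds tangles in polynomial time for a larger range of $\alpha$ than the tangle search tree does (Section 5).

All proofs are given in the appendix.

## 2 Counting tangles: Notation and definitions

Let $V$ be a set of $n$ objects, and write $\mu(A)=|A|/n$ for $A\subseteq V$. A **cut** is a pair $\{A,A^c\}$, whose elements are its **sides**. An **orientation** of a set of cuts contains exactly one side of each. We write $[t]=\{1,\dots,t\}$ and $\binom{m}{\le d}=\sum_{j=0}^d\binom mj$.

**Definition (Tangles).** Fix $k\ge3$ and $0<\alpha\le1$. An orientation $\tau$ is a *tangle* if
$$\mu(A_1\cap\dots\cap A_k)\ge\alpha\qquad\text{for all }A_1,\dots,A_k\in\tau,$$
where the sides need not be distinct.

The definition of Klepper et al. is the case $k=3$ and $\alpha=a/n$.

Let $\mathcal P=\{P_1,\dots,P_m\}$ be a set of cuts, listed by increasing cost. We allow any cost function, and hence any order. The nodes on level $i$ of the **tangle search tree** are the tangles of $\{P_1,\dots,P_i\}$. The root is the empty orientation, and the children of a node are its extensions on the next level. The leaves are the maximal tangles, which may lie on different levels.

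Taking the maximum over all finite sets $V$ and all lists $\mathcal P$ of at most $m$ cuts, we let

- $N_k(m,\alpha)$ be the largest number of tangles of $\mathcal P$,
- $L_k(m,\alpha)$ be the largest number of leaves of the search tree.

Clearly $N_k\le L_k\le 2^m$. We write $m=\infty$ for the supremum over all $m$.

**Example (Questionnaire with one mindset).** Let $p\le 1/2$ be a positive rational number. Suppose that all persons share one mindset, but deviate from it on each question independently with probability $p$. Take a finite population with exactly these frequencies, and let $A_i$ be the set of persons who deviate on question $i$. If an orientation contains at most $d\le k$ of the sets $A_i$, then any $k$ of its sides meet in measure at least $p^d(1-p)^{k-d}$. Thus noise alone creates $\binom{m}{\le d}$ tangles with this agreement. For $p=1/2$, all $2^m$ orientations are tangles with agreement $2^{-k}$.

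## 3 The growth of the tangle search tree

### 3.1 Main result

For $d\le k/2$, the best noise level in the example is $p=d/k$. For fixed $k$, we therefore define
$$\alpha_0=1,\qquad \alpha_d=\Big(\frac dk\Big)^d\Big(1-\frac dk\Big)^{k-d}\ \text{ for }1\le d<\frac k2,\qquad \alpha_{\lceil k/2\rceil}=2^{-k}.$$
This sequence is strictly decreasing. For $k=3$ it is $1,\frac4{27},\frac18$, and for $k=5$ it is $1,\frac{256}{3125},\frac{108}{3125},\frac1{32}$.

The next theorem says that no dataset has more tangles than the example, up to a constant factor. We prove it in Appendix I.

**Theorem 1 (Independent noise is the worst case).** *Let $k\ge3$.*

1. *If $\alpha\le 2^{-k}$, then $N_k(m,\alpha)=L_k(m,\alpha)=2^m$.*
2. *If $0\le d<k/2$ and $\alpha_{d+1}<\alpha\le\alpha_d$, then*
$$\binom{m}{\le d}\le N_k(m,\alpha)\le L_k(m,\alpha)\le t^{(k-1)(d+1)}(m+1)^d,$$
*where $t=\lfloor k^2/(\alpha-\alpha_{d+1})^2\rfloor+1$. In particular, both counts are $\Theta_{k,\alpha}(m^d)$.*

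### 3.2 What this means for the parameters

**The number of objects.** Away from the thresholds, small datasets already show this behavior.

**Corollary 2 (Tangles of $n$ objects).** *Fix $k$ and $\alpha$. The largest number of tangles of a set of cuts of $n$ objects is $2^{2^{\Theta(n)}}$ if $\alpha<2^{-k}$, it is $2^{\Theta(n)}$ if $2^{-k}<\alpha<\alpha_1$, and it is bounded if $\alpha>\alpha_1$.*

**The number of sides that have to agree.** For arbitrary cuts, there is a real gain in testing more than three sides. Given $\alpha$, the search tree always has polynomial size if and only if $k>\log_2(1/\alpha)$. It always has boundedly many leaves if and only if $\alpha>\frac1k(1-\frac1k)^{k-1}$. As $\alpha\to0$, the least such $k$ is asymptotic to $1/(e\alpha)$.

## 4 Precise bounds for triples

In this section, $k=3$. The proofs are in Appendix II.

### 4.1 Main result above 1/8

Above $1/8$, there is at most one tangle per cut, apart from a bounded number of exceptions.

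**Theorem 3 (One tangle per cut).** *Let $\alpha=1/8+\delta$ with $\delta>0$, and put $\kappa=1+\frac1{8\delta}$. Then*
$$N_3(m,\alpha)\le m+1+\kappa^2\qquad\text{and}\qquad L_3(m,\alpha)\le m+1+98\,\delta^{-3}.$$
*If $m\ge4$ is a power of two and $\kappa=2m$, then $N_3(m,\alpha)=m+1+\binom m2$.*

By Theorem 1, the term $m+1$ is necessary for all $\alpha\le4/27$. The last statement shows that the term $\kappa^2$ is optimal up to a constant factor.

The range $1/8<\alpha\le4/27$ is narrow, but it occurs in practice. The first case study of Klepper et al. has $n=11243$, $a=1500$ and $m=40$, so $\alpha\approx0.133$. Theorem 3 shows that at most 292 of the $2^{40}$ orientations can be tangles, whatever the participants answer.

### 4.2 Main result above 4/27

For $s\ge3$ and $w=\lfloor s/3\rfloor$, put
$$\beta_s=\frac{w(s-w)(s-w-1)}{s(s-1)(s-2)}=\frac4{27}+\frac{2}{9s}+O(s^{-2}).$$

**Theorem 4 (The bounded regime).**

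1. *For $s\ge1000$, we have $N_3(\infty,\alpha)\ge s+1$ if and only if $\alpha\le\beta_s$. For $m\ge1000$, we have $N_3(m,4/27)=m+1$.*
2. *As $\varepsilon\downarrow0$,*
$$N_3\big(\infty,\tfrac4{27}+\varepsilon\big)=\frac{2}{9\varepsilon}+O(1)\qquad\text{and}\qquad L_3\big(\infty,\tfrac4{27}+\varepsilon\big)=\Theta(\varepsilon^{-3/2}).$$

The two exponents differ because a tangle that ends on an early level places no condition on later cuts. The whole hierarchy can thus contain many more clusters than any single level can.

## 5 The complexity of finding a tangle

Here the input consists of $V$ and an explicit list $\mathcal P$ of cuts. For $a=1$ a tangle always exists, since we can orient every cut towards a fixed object. The next theorem, proved in Appendix III, covers all other values of $a$.

**Theorem 5 (Tractability ends exactly at $2^{-k}$).** *Fix $k\ge3$.*

1. *If $a>n/2^k$, the whole search tree can be computed in polynomial time.*
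2. *It is NP-hard to distinguish sets of cuts that have a tangle for $a=n/2^k$ from those that have no tangle even for $a=2$.*

*For every fixed rational $\alpha\in(0,2^{-k}]$, deciding whether $\mathcal P$ has a tangle is NP-complete.*

## 6 Related work

**Tangles.** The tree-of-tangles theorem of Robertson and Seymour (1991) bounds the number of maximal tangles under submodularity; see Diestel et al. (2019) for an abstract version. Grohe and Schweitzer (2015) compute the tangles of any fixed order of a connectivity function in polynomial time. For arbitrary separation systems, Elbracht et al. (2020) bound the running time of the tree search in terms of the number of maximal tangles, which is the quantity we study. Klepper et al. (2023) already observe that random cuts create spurious tangles. We know of no earlier determination of the worst case for arbitrary cuts.

**Cover-free families.** The constants $\alpha_d$ are familiar from superimposed distance codes and generalized cover-free families (D'yachkov et al., 1989; Stinson and Wei, 2004). Our questionnaire example and the construction attaining $\beta_s$ are standard there, as is the double counting of Plotkin (1960). In our language, that theory prescribes which orientations have to be tangles, namely all those with exactly $d$ deviations from a given one. Our upper bounds apply to arbitrary sets of orientations.

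**Growth of decision trees.** Bhaskar (2021) proves a Sauer–Shelah lemma for decision trees. The associated growth exponent is an integer, a fact that he attributes to Freitag and Mubayi and, independently, to himself. Lemmas 7 and 8 adapt these ideas to the search tree. The new content of Theorem 1 is the value of the exponent at each agreement, which comes from Lemma 10.

**Sequences of events.** Trotter and Winkler (1998) show that among $t$ events there are two with $i<j$ and $\Pr(A_i\cap A_j^c)\le1/4+o(1)$. Klazar improves the error term to $O(t^{-2/3})$. Up to reversing the order, this is the case $r=1$ of Lemma 12. Lemma 10 extends the inequality of Trotter and Winkler to trees of events.

**Calibration.** Our averaging device is the tracking forecast of Mannor et al. (2007), who prove that it is weakly calibrated on binary sequences. Lemma 9 is a finite form of this fact.

## 7 Conclusion

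The agreement parameter alone bounds the number of tangles exactly when it exceeds the fraction $4/27$ of the data, and it keeps the search efficient exactly when it exceeds $1/8$. Guarantees for smaller agreement have to use properties of the cuts, or test more than three sides at a time.

Some finer questions remain. We have not determined the leading constants in Theorem 1 for $k\ge4$, and we do not know whether the term $\delta^{-3}$ in Theorem 3 is optimal. The number 1000 in Theorem 4 has not been optimized.

## References

S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 86, 2021. arXiv:1702.03956.

R. Diestel, F. Hundertmark, and S. Lemanczyk. Profiles of separations: in graphs, matroids, and beyond. *Combinatorica*, 39:37–75, 2019.

A. G. D'yachkov, V. V. Rykov, and A. M. Rashad. Superimposed distance codes. *Problems of Control and Information Theory*, 18, 1989.

C. Elbracht, J. Kneip, and M. Teegen. A note on generic tangle algorithms. arXiv:2005.14648, 2020.

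M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

M. Grohe and P. Schweitzer. Computing with tangles. *Symposium on Theory of Computing (STOC)*, pages 683–692, 2015.

M. Klazar. Comments on a result of Trotter and Winkler in combinatorial probability. Extended abstract, kam.mff.cuni.cz/~klazar/commtw.pdf.

S. Klepper, C. Elbracht, D. Fioravanti, J. Kneip, L. Rendsburg, M. Teegen, and U. von Luxburg. Clustering with tangles: Algorithmic framework and theoretical guarantees. *Journal of Machine Learning Research*, 24, 2023. arXiv:2006.14444.

S. Mannor, J. S. Shamma, and G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 67, 2007.

M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6:445–450, 1960.

N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52:153–190, 1991.

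D. R. Stinson and R. Wei. Generalized cover-free families. *Discrete Mathematics*, 279:463–477, 2004.

W. T. Trotter and P. Winkler. Ramsey theory and sequences of random variables. *Combinatorics, Probability and Computing*, 7:221–238, 1998.

# Appendix

## I Proofs: The growth of the search tree

A **$j$-cell** of a tangle is an intersection of at most $j$ of its sides, where the empty intersection is $V$. Every $k$-cell has measure at least $\alpha$. When we speak of the nodes *below* a node, we include the node itself.

**Observation 6.** *If two tangles orient some cut differently, then every common $(k-1)$-cell $C$ has $\mu(C)\ge2\alpha$.*

Indeed, the cut divides $C$ into a $k$-cell of one tangle and a $k$-cell of the other.

### I.1 Search trees with many leaves

Throughout this subsection, $\alpha>2^{-k}$.

**Lemma 7 (Few branchings give few leaves).** *Let $R$ be a connected subtree of the search tree, rooted at its highest node. Suppose that every path from its root to a leaf contains at most $h$ nodes with two children in $R$. Then $R$ has at most $\binom{h}{\le k-1}\le(h+1)^{k-1}$ leaves.*

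*Proof.* We prove the following for $0\le j\le k$ by induction on $h$. If the root of $R$ has a $(k-j)$-cell $C$ with $\mu(C)<2^j\alpha$, then $R$ has at most $\binom h{\le j-1}$ leaves. The lemma is the case $j=k$ and $C=V$.

For $j=0$ no such cell exists, so let $j\ge1$. If $R$ is a path, the claim is clear. Otherwise, the two children of its highest branching node add sides $A$ and $A^c$, named so that $\mu(C\cap A)\le\mu(C)/2$. Apply the induction hypothesis below the first child with $j-1$ and $C\cap A$, and below the second with $j$ and $C$. This gives at most $\binom{h-1}{\le j-2}+\binom{h-1}{\le j-1}=\binom h{\le j-1}$ leaves. ∎

Fix an integer $t\ge2$. We call every node **$0$-rich**. A node $\tau$ is **$(d+1)$-rich** if there are $d$-rich nodes $\tau_1,\dots,\tau_t$ below $\tau$ and sides $A_1,\dots,A_t$ such that
$$A_i\in\tau_i\ \text{ for all } i,\qquad A_j^c\in\tau_i\ \text{ for all }j<i.\tag{1}$$
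Every ancestor of a $d$-rich node is $d$-rich. For $d\ge1$, a $d$-rich node has two nodes below it that orient some cut differently. In particular, it is not a leaf.

**Lemma 8 (Many leaves force richness).** *If $\tau$ is not $(d+1)$-rich, then there are at most $f(d)=t^{(k-1)(d+1)}(m+1)^d$ leaves below $\tau$.*

*Proof.* We use induction on $d$. If $\tau$ is not $d$-rich, then $d\ge1$, and there are at most $f(d-1)\le f(d)$ leaves.

Otherwise, the $d$-rich nodes below $\tau$ form a subtree $R$ with root $\tau$. Suppose that a downward path from $\tau$ to a leaf of $R$ contains $t$ nodes with two children in $R$. Their children off the path, listed from top to bottom, satisfy (1), where $A_i$ is the side added by the $i$-th of these children. Then $\tau$ is $(d+1)$-rich, a contradiction. By Lemma 7, the tree $R$ therefore has at most $t^{k-1}$ leaves. For $d=0$ this is the claim.

Let $d\ge1$. Then $R$ contains no leaf of the search tree. It is thus covered by at most $t^{k-1}$ downward paths with at most $m$ nodes each. The nodes of one such path have at most $m+1$ children outside $R$ in total. Every leaf below $\tau$ lies below one of these children, and by induction each of them has at most $f(d-1)$ leaves below it. The total is at most $t^{k-1}(m+1)f(d-1)=f(d)$. ∎

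### I.2 Richness forces a small cell

Fix $0<\lambda\le1$. Define probability distributions $\pi_i$ on $\{0,\dots,i-1\}$ as follows. The distribution $\pi_1$ is concentrated on $0$. A sample from $\pi_{i+1}$ equals $i$ with probability $\lambda$, and is otherwise drawn from $\pi_i$.

Given $b_0=0$ and $b_1,\dots,b_t\in\{0,1\}$, we call $y_i=\sum_j\pi_i(j)b_j$, for $1\le i\le t+1$, their **moving averages**. They lie in $[0,1]$ and satisfy $y_{i+1}-y_i=\lambda(b_i-y_i)$.

**Lemma 9 (Moving averages predict the next bit).** *Let $g:[0,1]\to[0,1]$ be $K$-Lipschitz, with antiderivative $\Phi$. Then for $i\in[t]$,*
$$b_ig(y_i)\le y_ig(y_i)+\frac{\Phi(y_{i+1})-\Phi(y_i)}{\lambda}+\frac{K\lambda}2.\tag{2}$$
*Consequently,*
$$\frac1t\sum_{i=1}^t b_ig(y_i)\le\max_{0\le y\le1}yg(y)+\frac1{\lambda t}+\frac{K\lambda}2.\tag{3}$$

*Proof.* The Lipschitz condition gives $\Phi(y_{i+1})-\Phi(y_i)\ge\lambda(b_i-y_i)g(y_i)-K\lambda^2/2$, which is (2). For (3), sum over $i$ and use $|\Phi(y_{t+1})-\Phi(y_1)|\le1$. ∎

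**Lemma 10 (A rich root gives a small cell).** *Let $d,r\ge1$ and $e\ge0$. If the root is $(d+e)$-rich, then some $e$-rich node has a $(d+r)$-cell of measure at most*
$$\frac{d^d\,r^r}{(d+r)^{d+r}}+\frac{d+r}{\sqrt t}.$$

*Intuition:* We intersect $d$ sides of the form $A_i$ in (1) with $r$ complements of earlier sides. The earlier sides are drawn from $\pi_i$. By Lemma 9, no object is then much more likely to lie in the intersection than a person who answers at random.

*Proof.* Unfold the definition of richness $d$ times. For every word $u$ over $[t]$ of length at most $d$, we obtain a $(d+e-|u|)$-rich node $\tau_u$, and for nonempty $u$ a side $A_u$, such that
$$\tau_u\subseteq\tau_{ui},\qquad A_{ui}\in\tau_{ui},\qquad A_{uj}^c\in\tau_{ui}\ \text{ for }1\le j<i.$$
Put $A_{u0}=\emptyset$ and $\lambda=t^{-1/2}$.

Choose $i_1,\dots,i_d\in[t]$ independently and uniformly, and let $u_l=i_1\cdots i_l$. Then, independently $r$ times, choose $l\in[d]$ uniformly, draw $j$ from $\pi_{i_l}$, and take the set $A^c_{u_{l-1}j}$. Let $C$ be the intersection of these $r$ sets with $A_{u_1},\dots,A_{u_d}$. Each of these sets is either $V$ or a side of the $e$-rich node $\tau_{u_d}$, so $C$ is a $(d+r)$-cell of this node. Since $\mathbb E\,\mu(C)$ is the average of $\Pr(v\in C)$ over $v\in V$, it suffices to bound this probability for a fixed $v$.

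Let $b_u=\mathbf 1\{v\in A_u\}$ and $y_{ui}=\sum_j\pi_i(j)b_{uj}$. Given $u_d$, each of the $r$ random sets contains $v$ with probability $1-\frac1d\sum_ly_{u_l}$. Hence
$$\Pr(v\in C)=\mathbb E\Big[b_{u_1}\cdots b_{u_d}\Big(1-\frac1d\sum_{l=1}^dy_{u_l}\Big)^r\Big].$$
For $0\le l\le d$, define
$$G_l(x_1,\dots,x_l)=\max_{x_{l+1},\dots,x_d\in[0,1]}x_{l+1}\cdots x_d\Big(1-\frac{x_1+\dots+x_d}{d}\Big)^r$$
on $[0,1]^l$, and put
$$M_l=b_{u_1}\cdots b_{u_l}\,G_l(y_{u_1},\dots,y_{u_l}).$$
The function $G_l$ takes values in $[0,1]$. It is $(r/d)$-Lipschitz in $x_l$, being a maximum of such functions.

Condition on $u_{l-1}$. Apply (3) to the bits $b_{u_{l-1}i}$, $i\in[t]$, and the function $g(y)=G_l(y_{u_1},\dots,y_{u_{l-1}},y)$. Since $\max_y yg(y)=G_{l-1}(y_{u_1},\dots,y_{u_{l-1}})$, we obtain
$$\mathbb E[M_l\mid u_{l-1}]\le M_{l-1}+\frac{1+r/(2d)}{\sqrt t}.$$
Therefore $\Pr(v\in C)=\mathbb E M_d\le G_0+(d+r)/\sqrt t$. By the inequality of arithmetic and geometric means,
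$$G_0=\max_{0\le x\le1}x^d(1-x)^r=\frac{d^dr^r}{(d+r)^{d+r}}.\qquad∎$$

**Proof of Theorem 1.** Part 1 is the example of Section 2 with $p=1/2$. The lower bound in part 2 is trivial for $d=0$, and otherwise follows from the example with $p=d/k$.

For the upper bound, Lemma 8 shows that it is enough to prove that the root is not $(d+1)$-rich. Suppose that it is. We claim that $\alpha\le\alpha_{d+1}+k/\sqrt t$, which contradicts the choice of $t$.

If $d+1\le k/2$, apply Lemma 10 with $(d+1,\,k-d-1,\,0)$ in place of $(d,r,e)$. This gives a $k$-cell of measure at most $\alpha_{d+1}+k/\sqrt t$, and the claim follows.

Otherwise $k=2d+1$, so $d\ge1$ and $\alpha_{d+1}=2^{-k}$. Apply Lemma 10 with $r=d$ and $e=1$. Some $1$-rich node has a $(k-1)$-cell of measure at most $4^{-d}+k/\sqrt t$. By Observation 6, this measure is at least $2\alpha$, and the claim follows again. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 1 and $m\le2^n$.

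For the lower bounds, take the example with $p=1/2$ or $p=1/k$, respectively, and $m=\lfloor e^{cn}\rfloor$ questions. Draw $n$ persons independently, and treat them as distinct objects. Fix $\eta>0$ smaller than $p^k$ and smaller than the distance from $\alpha$ to $2^{-k}$ or $\alpha_1$, respectively. By Hoeffding's inequality, the probability that some intersection of $k$ sides changes its measure by more than $\eta$ is at most $2(2m)^ke^{-2\eta^2n}$. This is less than $1$ for $c=\eta^2/k$ and large $n$. In a sample without such a change, the $m$ cuts stay distinct, and the $2^m$ or $m+1$ tangles of the example have agreement at least $\alpha$. ∎

## II Proofs: Precise bounds for triples

Throughout this section, $k=3$ and $\alpha=1/8+\delta$ with $\delta>0$. Note that $\kappa=8\alpha/(8\alpha-1)$. For every cut, we fix one side of measure at most $1/2$ and call it **small**. Let $T$ be the set of tangles of $\mathcal P$.

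We use Plotkin's bound in the following form:

> (P) If $q$ events have pairwise symmetric differences of probability at least $4\alpha$, then $q\le\kappa$.

Indeed, every point lies in at most $q^2/4$ of the symmetric differences, so $4\alpha\binom q2\le q^2/4$. We also use that, for $0\le y\le1$,
$$\tfrac4{27}-y(1-y)^2=\big(y-\tfrac13\big)^2\big(\tfrac43-y\big)\ge\tfrac13\big(y-\tfrac13\big)^2.\tag{4}$$

### II.1 Agreement above 1/8

**Lemma 11 (Most tangles have a side of their own).**

1. *Every small side lies in at most $\kappa+1$ tangles of $T$.*
2. *There are distinct small sides $D_1,\dots,D_q$ with $q\le\kappa$ and the following property. Let $U\subseteq T$ consist of the tangles that contain some $D_i$ or contain no small side. Then every small side lies in at most one tangle of $T\setminus U$.*

*Proof.* 1. Let $A$ be a small side, and let $S\neq\emptyset$ be the set of tangles containing it. For every cut $P$, choose a side $B_P$ with $\mu(A\cap B_P)\le1/4$. Since $1/4<2\alpha$, Observation 6 shows that at most one tangle of $S$ contains $B_P$. Also, at most one tangle contains none of the $B_P$.

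So all but at most one of the tangles in $S$ have a side that lies in no other tangle of $S$. Choose one for each. Any two chosen sides $B,B'$ satisfy $\mu(A\cap(B\triangle B'))\ge2\alpha\ge4\alpha\mu(A)$. Applying (P) to the measure $\mu(\cdot\mid A)$ gives $|S|-1\le\kappa$.

2. Start with all tangles in $T$. As long as some small side lies in at least two remaining tangles, let $D_i$ be such a side of largest measure, and remove all tangles that contain it. The resulting sides have the stated property, and it remains to bound their number.

Let $i<j$. Two tangles contain both $D_j$ and $D_i^c$, so $\mu(D_j\setminus D_i)\ge2\alpha$ by Observation 6. The side $D_j$ was a candidate when $D_i$ was chosen, so $\mu(D_i)\ge\mu(D_j)$. Hence $\mu(D_i\setminus D_j)\ge2\alpha$ as well, and (P) gives $q\le\kappa$. ∎

To count leaves, we need a replacement for (P) in which each event is compared only with earlier ones.

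**Lemma 12 (An ordered Plotkin bound).** *Let $r\in\{1,2\}$, $\gamma_1=1/4$, $\gamma_2=4/27$ and $\varepsilon>0$. Suppose that events $A_0=\emptyset,A_1,\dots,A_t$ satisfy*
$$\Pr(A_i\cap A_{j_1}^c\cap\dots\cap A_{j_r}^c)\ge\gamma_r+\varepsilon\qquad\text{whenever }0\le j_1,\dots,j_r<i\le t.$$
*Then $t\le28\,\varepsilon^{-3/2}$.*

*Proof.* If $t\ge1$, then $\varepsilon<1$, so we may assume that $t\ge28$. Let $b_i$ be the indicator of $A_i$, and let $y_i$ be the moving averages for $\lambda=\varepsilon/2$. The function $g(y)=(1-y)^r$ is $2$-Lipschitz. Drawing $j_1,\dots,j_r$ independently from $\pi_i$ shows that
$$\mathbb E[b_ig(y_i)]\ge\gamma_r+\varepsilon.$$

Put $p=1/(r+1)$, $z_i=|y_i-p|$ and $\Phi(y)=\int_p^yg$. Then $|\Phi(y_i)|\le z_i$. Moreover $y_ig(y_i)\le\gamma_r-z_i^2/3$, which is immediate for $r=1$ and is (4) for $r=2$.

Let $c_i=\min(i,t-i)$ and $W=\sum_{i=1}^{t-1}c_i^2$. Then $W\ge(t^3-t)/12\ge t^3/14$, and $|c_{i-1}^2-c_i^2|\le3c_i$ for $1\le i<t$. Summation by parts gives
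$$\sum_{i=1}^{t-1}c_i^2\big(\Phi(y_{i+1})-\Phi(y_i)\big)=\sum_{i=1}^{t}(c_{i-1}^2-c_i^2)\Phi(y_i)\le1+3\sum_{i=1}^{t-1}c_iz_i.$$
Now multiply (2) by $c_i^2$ and sum. Since $3x/\lambda-x^2/3\le27/(4\lambda^2)$ for all $x$, we get
$$\sum_{i=1}^{t-1}c_i^2b_ig(y_i)\le W(\gamma_r+\lambda)+\frac1\lambda+\sum_{i=1}^{t-1}\Big(\frac{3c_iz_i}{\lambda}-\frac{c_i^2z_i^2}3\Big)\le W(\gamma_r+\lambda)+\frac{7t}{\lambda^2}.$$
Taking expectations yields $\varepsilon\le\lambda+98/(t\lambda)^2$, that is, $t^2\le784/\varepsilon^3$. ∎

Let $A_i$ be the small side of $P_i$. Let $I$ be the set of all $i$ for which $\tau_i=\{A_1^c,\dots,A_{i-1}^c,A_i\}$ is a tangle.

**Lemma 13 (Counting leaves by their first small side).** *The search tree has at most $1+|I|+98\,\delta^{-3}$ leaves.*

*Proof.* The nodes without a small side form a path. So all leaves but at most one lie below some $\tau_i$ with $i\in I$.

Put $\theta=28(2\delta)^{-3/2}$, and let $I'$ consist of those $i\in I$ with at least two leaves below $\tau_i$. For $i\in I'$ and $j<i$, Observation 6 shows that $A_i$ and $A_i\cap A_j^c$ have measure at least $2\alpha=1/4+2\delta$. Lemma 12 with $r=1$ gives $|I'|\le\theta$.

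Fix $i\in I'$. For $j>i$, choose a side $B_j$ of $P_j$ with $\mu(A_i\cap B_j)\le1/4$. Let $J$ be the set of all $j>i$ for which
$$\sigma_j=\tau_i\cup\{B_{i+1}^c,\dots,B_{j-1}^c,B_j\}$$
is a tangle. As before, all leaves below $\tau_i$ but at most one lie below some $\sigma_j$. By Observation 6, there is only one leaf below each $\sigma_j$. Under $\mu(\cdot\mid A_i)$, the events $B_j$ with $j\in J$ satisfy the hypothesis of Lemma 12 with $r=1$ and $\varepsilon=2\delta$, because $\alpha/\mu(A_i)\ge2\alpha$. So $|J|\le\theta$, and there are at most $1+\theta$ leaves below $\tau_i$.

In total there are at most $1+|I|+\theta^2$ leaves, and $\theta^2=98\,\delta^{-3}$. ∎

**Proof of Theorem 3.** In Lemma 11, we have $|U|\le1+q(\kappa+1)$. Every tangle of $T\setminus U$ contains a small side other than $D_1,\dots,D_q$, and no two of them share a small side. Hence
$$|T|\le(m-q)+1+q(\kappa+1)\le m+1+\kappa^2.$$
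The bound on $L_3$ is Lemma 13 with $|I|\le m$.

For the last statement, let $m=2^h\ge4$. Let $V$ consist of all affine functions $f:\mathbb F_2^h\to\mathbb F_2$ except the constant $1$, so that $n=2m-1$. Each $x\in\mathbb F_2^h$ gives a cut with side $A_x=\{f:f(x)=1\}$.

Any three distinct points of $\mathbb F_2^h$ are affinely independent. So every pattern of values on them, other than $(1,1,1)$, is taken by exactly $m/4$ members of $V$. All orientations that contain at most two of the sides $A_x$ are therefore tangles for $\alpha=m/(4(2m-1))$, which is the value with $\kappa=2m$. Their number is $\binom m{\le2}$, and Lemma 7 with $h=m$ gives the matching upper bound. (The case $m=8$ is the example in the introduction.) ∎

### II.2 Agreement at least 4/27

**Lemma 14 (Many tangles leave no exceptions).** *If $\alpha\ge4/27$ and $|T|\ge1000$, then every small side lies in at most one tangle of $T$.*

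*Proof.* Here $\kappa\le32/5$. By Lemma 11, every small side lies in at most $7$ tangles, and $|U|\le43$.

Suppose that a small side $A$ lies in two tangles $\sigma$ and $\sigma'$. At least $950$ tangles of $T\setminus U$ contain $A^c$. Each of them has a small side that lies in no other tangle of $T\setminus U$; choose one for each. By the pigeonhole principle, we can select $r=225$ of these sides, $B_1,\dots,B_r$, such that each of $\sigma$ and $\sigma'$ contains either all or none of them.

Let $y(v)$ be the fraction of the sets $B_i$ that contain $v$, and take expectations over a uniform $v\in V$. For $j,l\ne i$ we have $\mu(B_i\cap B_j^c\cap B_l^c)\ge4/27$. Averaging over $i,j,l$ gives $\mathbb E[y(1-y)^2]\ge\frac4{27}(1-\frac1r)^2$. By (4), it follows that $\mathbb E(y-\frac13)^2\le1/r$, and so
$$\mathbb E\big|y-\tfrac13\big|\le\tfrac1{15}.\tag{5}$$

If $\sigma$ or $\sigma'$ contained all the $B_i$, then $\mathbb Ey^3\ge4/27$. But $y^3\le\frac1{27}+\frac{13}9|y-\frac13|$, so (5) gives $\mathbb Ey^3\le\frac2{15}<\frac4{27}$. Thus both tangles contain all the $B_i^c$, and $\mu(A\cap B_i^c)\ge8/27$ by Observation 6. We also have $\mu(A^c\cap B_i\cap B_j^c)\ge4/27$ for $i\neq j$. Averaging these two bounds gives
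$$\tfrac32\,\mathbb E[\mathbf 1_A(1-y)]+\tfrac92\,\mathbb E[\mathbf 1_{A^c}\,y(1-y)]\ge\tfrac49+\tfrac23\cdot\tfrac{224}{225}>\tfrac{11}{10}.$$
However, both $\frac32(1-y)$ and $\frac92y(1-y)$ are at most $1+\frac32|y-\frac13|$. By (5), the left-hand side is at most $11/10$, a contradiction. ∎

**Lemma 15 (Slowly increasing noise gives many leaves).** *For every integer $H\ge1$,*
$$L_3\Big(\infty,\frac4{27}+\frac1{243H^2}\Big)\ge27H^3.$$

*Proof.* Let $b=27H^2$, and let $w_h=9H^2+h$ for $h\in[H]$. An object is a tuple $(S_1,\dots,S_H)$, where $S_h\subseteq[b]$ has size $w_h$. Block $h$ consists of the $b$ sides $\{x\in S_h\}$ with $x\in[b]$. List these sides as $A_1,\dots,A_{bH}$ by increasing $h$. We show that every $\{A_1^c,\dots,A_{i-1}^c,A_i\}$ is a tangle. These $bH$ nodes are pairwise incomparable, so this proves the lemma.

Since $b-w_h-2\ge15H^2$, any three of the sets $A_j^c$ meet in measure at least $(15/27)^3>\frac4{27}+\frac1{243}$.

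Now let $A_i$ lie in block $h$, and put $w=w_h$. Let $i,j,l$ be distinct, with $A_j$ and $A_l$ in the first $h$ blocks. Given $A_i$, the probability of $A_j^c$ is $\frac{b-w}{b-1}$ if $A_j$ lies in block $h$. Otherwise it is at least $\frac{b-w+1}b\ge\frac{b-w}{b-1}$.

Given $A_i\cap A_j^c$, the probability of $A_l^c$ is $\frac{b-w-1}{b-2}$ if all three sides lie in block $h$. Otherwise it is at least $\frac{b-w}{b-1}$. As $w\le b/2$, both values are at least $\frac{b-w}b$.

Put $p=w/b$. Then $p\ge\frac13$ and $(p-\frac13)^2\le\frac1{27b}$, so the identity in (4) gives
$$\mu(A_i\cap A_j^c\cap A_l^c)\ge\frac b{b-1}\,p(1-p)^2\ge\frac b{b-1}\Big(\frac4{27}-\frac1{27b}\Big)\ge\frac4{27}+\frac1{9b}.$$
An intersection of $A_i$ with fewer than two earlier complements contains a set of this form. Since $9b=243H^2$, we are done. ∎

**Proof of Theorem 4.** Let $s\ge1000$ and $F(w)=w(s-w)(s-w-1)$. We have $F(w+1)-F(w)=(s-w-1)(s-2-3w)$, so the maximum of $F$ on $\{0,\dots,s\}$ is attained at $\lfloor s/3\rfloor$. If $w$ is binomial with parameters $s$ and $1/3$, then $F(w)/(s(s-1)(s-2))$ has mean $4/27$. Hence $\beta_s\ge4/27$.

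Let $V$ consist of the subsets of $[s]$ of size $w=\lfloor s/3\rfloor$, and let $A_i$ consist of those that contain $i$. For distinct $i,j,l$, we have $\mu(A_i\cap A_j^c\cap A_l^c)=\beta_s$. Also $\mu(A_i^c\cap A_j^c\cap A_l^c)\ge\beta_s$, because $s-w-2\ge w$. So the $s+1$ orientations that contain at most one $A_i$ are tangles for every $\alpha\le\beta_s$.

Conversely, suppose that $\alpha>\beta_s$ and $|T|\ge s+1$. By Lemma 14, there are $s$ tangles with small sides $A_1,\dots,A_s$, each of which lies in no other tangle. Then $\mu(A_i\cap A_j^c\cap A_l^c)\ge\alpha$ for all $s(s-1)(s-2)$ ordered triples of distinct indices. An object that lies in exactly $w$ of the $A_i$ lies in exactly $F(w)$ of these intersections. Hence $\alpha\le\beta_s$, a contradiction.

Lemma 14 also shows that $|T|\le\max(999,m+1)$ for $\alpha=4/27$. Together with the lower bound in Theorem 1, this completes part 1.

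In part 2, the formula for $N_3$ follows from part 1 and the expansion of $\beta_s$. The lower bound on $L_3$ is Lemma 15 with $H=\lfloor(243\varepsilon)^{-1/2}\rfloor$. For the upper bound, Lemma 12 with $r=2$ applies to the small sides of the cuts $P_i$ with $i\in I$, so $|I|\le28\,\varepsilon^{-3/2}$. Since $\delta>5/216$, Lemma 13 gives at most $28\,\varepsilon^{-3/2}+O(1)$ leaves. ∎

## III Proofs: The complexity of finding a tangle

**Proof of Theorem 5.** If $a>n/2^k$, then by Lemma 7 the search tree has at most $(m+1)^{k-1}$ leaves, and hence at most $(m+1)^k$ nodes. Testing an orientation for consistency takes polynomial time. This proves part 1, and it also shows that the existence problem lies in NP.

For part 2, we reduce from 4-colorability, which is NP-complete (Garey and Johnson, 1979). Let $(X,E)$ be a graph, and regard the colors as the elements of $\mathbb F_2^2$.

*The objects.* Let $q$ be the least power of two with $q\ge\max(|X|,2k)$. Identify $X$ with a subset of $\mathbb F_q$, and fix a surjective $\mathbb F_2$-linear map $\rho:\mathbb F_q\to\mathbb F_2^2$. The objects are the $n=q^{2k}$ polynomials $f$ of degree less than $2k$ over $\mathbb F_q$. Each defines a coloring $\varphi=(\varphi_1,\varphi_2)$ of $X$, not necessarily proper, by $\varphi(x)=\rho(f(x))$. By interpolation, a uniformly random object gives independent uniform colors to any $2k$ vertices.

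*The cuts.* We use polynomially many cuts, of three kinds.

- For $x\in X$ and $c\in\{1,2\}$, a *vertex cut* divides the objects by the value of $\varphi_c(x)$.
- For $xy\in E$ and $c\in\{1,2\}$, an *edge cut* divides them by the value of $\varphi_c(x)+\varphi_c(y)$.
- For $e=xy\in E$, let $Z_e$ be the set of the $3n/4$ objects with $\varphi(x)\ne\varphi(y)$. Starting with $Z_e^0=Z_e$, form $Z_e^0\subset Z_e^1\subset\cdots$ by adding one object at a time, until only one object is missing. Each $Z_e^i$ is a side of a *chain cut*.

*A proper coloring gives a tangle for $a=n/2^k$.* Let $\psi$ be a proper coloring. For every vertex cut and edge cut, choose the side on which its linear form takes the same value as at $\psi$. For every chain cut, choose $Z_e^i$.

For $e=xy$, there is a $c$ with $\psi_c(x)+\psi_c(y)=1$. So every $Z_e^i$ contains the chosen side of an edge cut. The intersection of any $k$ chosen sides thus contains all objects that satisfy some $k$ linear equations over $\mathbb F_2$ in the colors of at most $2k$ vertices. These equations have the solution $\psi$, so they hold for at least $n/2^k$ objects. In particular, no two chosen sides are complementary, even if a cut was listed twice. The chosen sides form a tangle.

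*A tangle for $a=2$ gives a proper coloring.* Let $\tau$ be such a tangle. It contains the last set of every chain, because the complement of that set has only one element. If it contains $Z_e^{i+1}$, then it contains $Z_e^i$, because $|Z_e^{i+1}\setminus Z_e^i|=1$. So $Z_e\in\tau$ for all $e\in E$.

The sides that $\tau$ chooses for the vertex cuts define a coloring $\psi$. For the edge cut of $xy$ and $c$, the tangle must choose the value $\psi_c(x)+\psi_c(y)$, since otherwise three of its sides would have an empty intersection. If $\psi(x)=\psi(y)$, then the chosen sides of the two edge cuts of $xy$ have no object in common with $Z_{xy}$. This is impossible, so $\psi$ is proper.

Consequently, for every $a$ with $2\le a\le n/2^k$, a tangle exists if and only if the graph is 4-colorable. This proves part 2. For fixed $\alpha\in(0,2^{-k}]$, we add isolated vertices until $\alpha n\ge2$, and the last statement follows. ∎
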